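# Local Q-order above one for a modified rank-two quasi-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Guo, Wu, Ruan and Qiu proved local Q-superlinear convergence for a family of symmetric rank-two updates based on a secant equation with function values. The family contains a free parameter vector. In dimension $N\ge3$ we give an explicit choice of this vector, together with a start-up step, for which the unit-step iteration has local Q-order above one. An iteration still costs one function value, one gradient and $O(N^2)$ operations, and linear independence of the steps is not assumed. If the Hessian is nonsingular and Hölder continuous at the solution, with known exponent $\rho\in(0,1]$, the Q-order is the root $t>1$ of $t^N(t-1)=\rho$. For $C^4$ functions whose Hessian eigenvalues at the solution exceed the safeguard constant of the method, the function values allow the larger order given by $t^{N-1}(t-1)=1$. For a definite Hessian, any known modulus of continuity suffices for Q-superlinear convergence. Finally, on the Hölder class no deterministic method using the same information can guarantee an order above the root of $t^{N-1}(t-1)=\rho$.

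**Keywords:** quasi-Newton method; modified secant equation; rank-two update; Q-order; local convergence

**Mathematics Subject Classification:** 49M15, 65K05, 90C53

## 1. Introduction

We consider the nonlinear system with symmetric Jacobian

$$g(x):=\nabla f(x)=0,\qquad x\in\mathbb R^N, \tag{1.1}$$

which arises in the unconstrained minimization of $f$. Let $x^*$ be a solution at which $A=\nabla^2f(x^*)$ is nonsingular. Near $x^*$, a quasi-Newton method takes the unit steps

$$x_{k+1}=x_k+s_k,\qquad B_ks_k=-g_k, \tag{1.2}$$

where $g_k=g(x_k)$ and the symmetric matrix $B_k$ approximates $A$. We write $f_k=f(x_k)$, $y_k=g_{k+1}-g_k$ and $e_k=\|x_k-x^*\|$. Norms are Euclidean or spectral. The *Q-order* is the supremum of the exponents $p$ for which $e_{k+1}=O(e_k^p)$. For $m\ge1$ and $0<\rho\le1$, let $\tau_m(\rho)$ be the root $t>1$ of

$$t^m(t-1)=\rho .$$

Newton's method has order two but needs the Hessian. For methods that avoid it, the basic local theory is due to Broyden, Dennis and Moré [2]. Zhang et al. [3] and Zhang and Xu [4] use function values to make the secant equation more accurate, and Yabe et al. [5] prove superlinear convergence for such updates. Rodomanov and Nesterov [6], Jin and Mokhtari [7] and Jin et al. [8] obtain explicit error bounds of the form $(C/k)^{k/2}$ for classical updates. An [9] replaces Hölder continuity by a square-Dini condition for a BFGS scheme in difference-of-convex programming. None of these results gives an order above one. Indeed, Yuan [10] and Liu et al. [11] show that BFGS has no guaranteed Q-order above one, even with exact line searches.

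More is known about the R-order, which measures average progress. The sequential secant method has R-order at least $\tau_N(1)$ if its steps are assumed to be uniformly linearly independent [12, Chapter 11]. Griewank et al. [13] reach this R-order without that assumption, by an update that uses products with the exact Jacobian. Gay [14] proves $2N$-step quadratic convergence of Broyden's method. Other results rely on extra finite-difference evaluations [15], on exact line searches [16], or on eigenpairs computed from the Hessian [17]. We know of no earlier method in dimension $N\ge3$ that uses one function value and one gradient per iteration and has a proved Q-order above one.

Our starting point is the method of Zhang, Guo, Wu, Ruan and Qiu [1]. With a corrected gradient difference $\hat y_k$, recalled in Section 2, it sets

$$B_{k+1}=B_k+\frac{(\hat y_k-B_ks_k)u_k^T+u_k(\hat y_k-B_ks_k)^T}{u_k^Ts_k}-\frac{s_k^T(\hat y_k-B_ks_k)}{(u_k^Ts_k)^2}\,u_ku_k^T, \tag{1.3}$$

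where $u_k$ is any vector with $u_k^Ts_k\ne0$. Theorem 2 of [1] gives local Q-superlinear convergence of (1.2)–(1.3) provided that

$$\|\nabla^2f(x)-A\|\le K\|x-x^*\|^\rho \tag{1.4}$$

and, for a fixed nonsingular symmetric matrix $M$,

$$\|Mu_k-M^{-1}s_k\|\le K'\|s_k\|^\rho\,\|M^{-1}s_k\|. \tag{1.5}$$

We keep (1.2), (1.3) and $\hat y_k$, and prescribe $u_k$ and the initialization. For $N\ge3$ we prove the following.

1. Under (1.4), the method has local Q-order $\tau_N(\rho)$, and $B_k\to A$. The matrix $A$ may be indefinite (Theorem 1).
2. If $f\in C^4$ and the eigenvalues of $A$ exceed the safeguard constant $\epsilon$ in (2.1), the local Q-order can be raised to $\tau_{N-1}(1)$ (Theorem 2). This gain comes from the higher accuracy of $\hat y_k$. The order exceeds the R-order in [12, 13].
3. If $A$ is definite, Q-superlinear convergence holds with an arbitrary modulus in place of (1.4). No Dini-type condition is needed (Theorem 3).
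4. Under (1.4), no deterministic method with one function value and one gradient per iteration can guarantee an order above $\tau_{N-1}(\rho)$ (Theorem 4).

The rule for $u_k$ needs the exponent $\rho$, or the modulus, and a small start-up parameter. Some special choice of $u_k$ is unavoidable, because (1.4) and (1.5) alone allow Q-order one (Example 1).

Section 2 constructs the parameter vector, and Section 3 gives its basic properties and the algorithm. Local convergence is analyzed in Section 4. Section 5 discusses the limits on the order, and Section 6 concludes.

## 2. New parameter vector

The corrected difference of [1] is

$$\hat y_k=y_k+\hat\gamma_k\frac{s_k}{\|s_k\|^2},\qquad 
\hat\gamma_k=\begin{cases}\gamma_k,& y_k^Ts_k+\gamma_k\ge\epsilon\|s_k\|^2,\\ 0,&\text{otherwise,}\end{cases} \tag{2.1}$$

where $\epsilon>0$ is a small constant and

$$\gamma_k=\mathcal A\,g_{k+1}^Ts_k+\mathcal B\,g_k^Ts_k+\mathcal C\,(f_{k+1}-f_k).$$

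The coefficients are explicit functions of $h=\|s_k\|$, given in [1, (2.11)–(2.13)]. They satisfy $\mathcal A+\mathcal B+\mathcal C=0$, $\mathcal B=3+\frac32h+O(h^2)$ and $\mathcal C=-6-3h+O(h^2)$. Hence

$$\gamma_k=(-6+O(h))\,T_k+O(h^2)\,y_k^Ts_k,\qquad T_k=f_{k+1}-f_k-\tfrac12(g_k+g_{k+1})^Ts_k. \tag{2.2}$$

This is the only property of $\gamma_k$ that we use.

Put

$$w_k=\frac{s_k}{\|s_k\|},\qquad b_k=\frac{\hat y_k}{\|s_k\|},\qquad r_k=b_k-B_kw_k,\qquad \pi_k=r_k^Tw_k .$$

With the normalization $u_k^Tw_k=1$, formula (1.3) reads

$$B_{k+1}=B_k+r_ku_k^T+u_kr_k^T-\pi_ku_ku_k^T. \tag{2.3}$$

The construction is motivated by the identity

$$g_{k+1}=(y_k-As_k)-(B_k-A)s_k. \tag{2.4}$$

It shows that the error in $B_k$ largely determines the next direction. We use $u_k$ to place a known error of size $\eta_{k+1}$ in $B_{k+1}$, somewhat larger than the unknown error. The known error makes the steps run through $N$ nearly conjugate directions. These steps in turn keep the unknown error small. By analogy with [18], we call the numbers $\eta_k>0$ *forcing terms*.

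Once $g_{k+1}$ is available, we predict the next direction and expand it in the last $N$ directions:

$$d_{k+1}=-\frac{B_k^{-1}g_{k+1}}{\|B_k^{-1}g_{k+1}\|}=\sum_{i=k+1-N}^kc_iw_i. \tag{2.5}$$

The curvature along $d_{k+1}$ is estimated by

$$\kappa_{k+1}=\sum_ic_i^2\,w_i^Tb_i+2\sum_{i<j}c_ic_j\,w_i^Tb_j, \tag{2.6}$$

with the same index range. The oldest vector $b_{k+1-N}$ enters only through the scalar $w_{k+1-N}^Tb_{k+1-N}$. This is exactly the quantity that (2.1) improves.

Next, set

$$\sigma_k=r_k^Td_{k+1},\qquad \Delta_k=\kappa_{k+1}-d_{k+1}^TB_kd_{k+1},\qquad D_k=\operatorname{sgn}(\sigma_k)\sqrt{\sigma_k^2-\pi_k\Delta_k},$$

$$\xi_k=\frac{\Delta_k}{\sigma_k+D_k},\qquad \zeta_k=\frac{\eta_{k+1}}{D_k}. \tag{2.7}$$

The parameter vector is the solution of the $N$ linear equations

$$u_k^Tw_{k+2-N}=\zeta_k,\qquad u_k^Tw_i=0\ \ (k+3-N\le i<k),\qquad u_k^Tw_k=1,\qquad u_k^Td_{k+1}=\xi_k. \tag{2.8}$$

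The indices $k+2-N$ and $k$ must differ, so we assume $N\ge3$ throughout.

Several ingredients are classical. Taking the update vector orthogonal to earlier steps goes back to Barnes [19], Davidon [20], and Gay and Schnabel [21]. Giving priority to the newer pair in (2.6) is familiar from symmetric multipoint secant methods [22]. Powell [23] enforces independence of the steps through special iterations. The new elements are the first and last equations in (2.8), which produce independence through ordinary quasi-Newton steps.

## 3. Properties and algorithm

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)\to0$ as $t\to0$ and $\omega(t)/t$ is nonincreasing. Thus $\omega(Ct)\le C\omega(t)$ for $C\ge1$, and $t=O(\omega(t))$ near zero. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

We work under one of the following assumptions.

**(A)** The function $f$ is $C^1$ near $x^*$. There are a nonsingular symmetric matrix $A$, a modulus $\omega$ and a constant $K$ such that, near $x^*$,

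$$\|g(x)-A(x-x^*)\|\le K\,\omega(\|x-x^*\|)\,\|x-x^*\|.$$

**(B)** The function $f$ is $C^4$ near $x^*$, $g(x^*)=0$, and $A-\epsilon I$ is positive definite, where $A=\nabla^2f(x^*)$.

With $A$ nonsingular, (1.4) implies (A) for $\omega(t)=t^\rho$. Assumption (B) implies (A) for $\omega(t)=t$, and under (B) we always take this modulus.

**Lemma 1.** *Under (A) there is a ball $U$ centered at $x^*$ on which $\|g(x)\|\asymp\|x-x^*\|$ and the following holds. If $x_k,x_{k+1}\in U$, $g_k\neq0$ and $\|g_{k+1}\|\le\frac12\|g_k\|$, then $\|s_k\|\asymp\|g_k\|$ and*

$$\|y_k-As_k\|+\|\hat y_k-As_k\|=O\big(\omega(\|g_k\|)\,\|s_k\|\big). \tag{3.1}$$

*Under (B) we also have*

$$w_k^T(b_k-Aw_k)=O\big(\|g_{k+1}\|+\|g_k\|^2\big). \tag{3.2}$$

*Proof.* On a small ball, $\|g(x)\|\asymp\|x-x^*\|$ because $A$ is nonsingular. Let

$$R(x)=f(x)-f(x^*)-\tfrac12(x-x^*)^TA(x-x^*).$$

At both $x_k$ and $x_{k+1}$ we have $\nabla R=O(\omega(\|g_k\|)\|g_k\|)$ and, by integration from $x^*$, $R=O(\omega(\|g_k\|)\|g_k\|^2)$. Since $y_k-As_k=\nabla R(x_{k+1})-\nabla R(x_k)$ and $\|y_k\|\asymp\|g_k\|$, we obtain $\|s_k\|\asymp\|g_k\|$ for small $U$, together with the bound on $y_k-As_k$.

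The expression $T_k$ vanishes on quadratics, so it can be computed from $R$. This gives $T_k=O(\omega(\|g_k\|)\|s_k\|^2)$. By (2.2) the same bound holds for $\gamma_k$, and (3.1) follows.

Under (B), these bounds show that $\hat\gamma_k=\gamma_k$ if $U$ is small. Put $\varphi(t)=f(x_k+tw_k)$ and $h=\|s_k\|$. Taylor expansion at $h$ gives

$$y_k^Ts_k=h^2\varphi''(h)-\tfrac12h^3\varphi'''(h)+O(h^4),\qquad T_k=-\tfrac1{12}h^3\varphi'''(h)+O(h^4).$$

Therefore $w_k^Tb_k=\varphi''(h)+O(h^2)$, which is the accuracy property in [1, Remark 1]. Since $\varphi''(h)=w_k^TAw_k+O(e_{k+1})$, we obtain (3.2). □

**Lemma 2.** *Suppose that (2.5)–(2.8) are well defined, and put $z_{k+1}=\zeta_k(r_k-\pi_ku_k)$. Then*

$$B_{k+1}w_k=b_k,\qquad d_{k+1}^TB_{k+1}d_{k+1}=\kappa_{k+1},\qquad d_{k+1}^Tz_{k+1}=\eta_{k+1}, \tag{3.3}$$

*and*

$$B_{k+1}w_i=B_kw_i+(r_k^Tw_i)u_k+\begin{cases}z_{k+1},&i=k+2-N,\\0,&k+3-N\le i<k.\end{cases} \tag{3.4}$$

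*Proof.* From $\pi_k\Delta_k=\sigma_k^2-D_k^2$ we get $\sigma_k-\pi_k\xi_k=D_k$. Hence

$$d_{k+1}^T(B_{k+1}-B_k)d_{k+1}=2\sigma_k\xi_k-\pi_k\xi_k^2=\xi_k(\sigma_k+D_k)=\Delta_k,$$

and $d_{k+1}^Tz_{k+1}=\zeta_kD_k=\eta_{k+1}$. The other identities follow by inserting (2.8) in (2.3). □

**Algorithm 1.** The input consists of a point $\bar x$ with $\bar g=g(\bar x)\ne0$, a nonsingular symmetric matrix $\bar B$, and a number $\bar\eta\in(0,1)$.

**Step 0.** Let $w_{1-N},\dots,w_{-1},d_0$ be an orthonormal basis of eigenvectors of $\bar B$. Put $b_i=\bar Bw_i$ for $i<0$, and

$$x_0=\bar x-\bar B^{-1}\bar g-\bar\eta\|\bar g\|d_0,\qquad B_0=\bar B+\bar\eta\,(d_0w_{1-N}^T+w_{1-N}d_0^T).$$

Set $\eta_{-1}=\eta_0=\dots=\eta_{N-1}=\bar\eta$ and $k=0$.

**Step 1.** Compute $x_{k+1}$ by (1.2), evaluate $f_{k+1}$ and $g_{k+1}$, and form $\hat y_k$ by (2.1).

**Step 2.** If $k+1\ge N$, choose $\eta_{k+1}>0$ by one of the rules in Section 4.

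**Step 3.** Compute $u_k$ from (2.5)–(2.8).

**Step 4.** Form $B_{k+1}$ by (1.3), increase $k$ by one, and return to Step 1.

**Remark 1.** After Step 0, this is the $B$-update algorithm of [1] with unit steps and a particular $u_k$. Define

$$V_k=[w_{k+1-N},\dots,w_{k-1},d_k],\qquad W_k=[w_{k+1-N},\dots,w_{k-1},w_k].$$

The linear systems in (1.2), (2.5) and (2.8) have the matrices $B_k$, $W_k$ and $V_{k+1}^T$. Consecutive members of the sequence $V_0,W_0,V_1,W_1,\dots$ differ in one column, up to a permutation. All inverses can therefore be updated in $O(N^2)$ operations by the Sherman–Morrison–Woodbury formula. Step 0 needs one extra gradient and one eigendecomposition.

## 4. Local convergence analysis

We treat two cases together: (A) with $m=N$, and (B) with $m=N-1$. Define

$$\bar\mu=\|\bar B-A\|+\omega(\|\bar g\|),\qquad 
\mu_k=\begin{cases}\bar\mu,&0\le k<N,\\ \omega(\|g_{k-m}\|),&k\ge N,\end{cases}\qquad 
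\vartheta_k=\frac{\mu_k}{\eta_k}+\eta_{k-1}.$$

The number $\mu_k$ will bound the unknown part of $E_k=B_k-A$.

Given $\theta>0$, we call an index $k\ge0$ *admissible* if $x_0,\dots,x_k$ have been generated, $\eta_0\ge\dots\ge\eta_k>0$, and

$$\max_{0\le j\le k}\vartheta_j\le\theta\quad\text{if $A$ is definite},\qquad\quad \sum_{j=0}^k\vartheta_j\le\theta\quad\text{if $A$ is indefinite}.$$

**Proposition 1.** *There are constants $\theta\in(0,1)$ and $C\ge1$, independent of the input and of the forcing terms, with the following property. Let $\bar x\in U\setminus\{x^*\}$ and let $k$ be admissible. Then $B_k$ and $x_{k+1}\in U$ are well defined, $0<\|g_{k+1}\|\le\frac12\|g_k\|\le\frac12\|\bar g\|$, and*

$$\|B_k-A\|\le C\eta_k,\qquad C^{-1}\eta_k\le\frac{\|g_{k+1}\|}{\|g_k\|}\le C\eta_k. \tag{4.1}$$

*Proof.* Put $\lambda=\|A^{-1}\|^{-1}$, $\chi=\|A\|/\lambda$, $\Gamma=12\sqrt N\chi^2$ and $z_0=\bar\eta d_0$. The induction hypothesis at index $k$ is that $B_0,\dots,B_k$ are defined, $x_0,\dots,x_k\in U$, $0<\|g_0\|\le\|\bar g\|$, and

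$$\begin{aligned}
&\|V_j^{-1}\|\le\Gamma,\qquad \|z_j\|\le\Gamma\eta_j &&(0\le j\le k),\\
&\|W_j^{-1}\|\le2\Gamma,\qquad \|u_j\|\le\Gamma,\qquad |\zeta_j|\le\Gamma\eta_{j+1}/\eta_j&&(0\le j<k),\\
&\|g_j\|^2\le\|g_{j+1}\|\le\tfrac12\|g_j\|&&(0\le j<k).
\end{aligned} \tag{4.2}$$

Each $O$-estimate below is derived from (4.2), from Lemma 1, and from estimates that precede it in this proof, applied at indices up to $k$. Its constant is therefore independent of $k$ and $\theta$. We take $\theta$ small in comparison with these constants. Note that $\mu_k\le\vartheta_k\eta_k$ and $\eta_k\le\eta_{k-1}\le\vartheta_k\le\theta$.

For $k=0$, assumption (A) gives $\bar x-x^*-\bar B^{-1}\bar g=O(\bar\mu\|\bar g\|)$. Thus

$$x_0-x^*=-\bar\eta\|\bar g\|\,\big(d_0+O(\vartheta_0)\big). \tag{4.3}$$

Hence $x_0\in U$ and $0<\|g_0\|\le\|\bar g\|$. Since $V_0$ is orthogonal, the hypothesis holds at index $0$.

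Assume that it holds at an admissible index $k$. We prove the assertions for $k$, and then the hypothesis at $k+1$ for any $\eta_{k+1}\in(0,\eta_k]$.

*Part 1: the matrix error.* We claim that

$$E_kw_{k+1-N}=z_k+O(\mu_k),\qquad E_kw_i=O(\mu_k)\ \ (k+2-N\le i<k),\qquad d_k^TE_kd_k=O(\mu_k). \tag{4.4}$$

For $k=0$ this follows from the definition of $B_0$. Let $k\ge1$ and put $\delta_i=b_i-Aw_i$. Lemma 1, and the definition of $b_i$ for $i<0$, give

$$\delta_i=O(\mu_k)\quad(k+1-N\le i<k),\qquad w_{k-N}^T\delta_{k-N}=O(\mu_k). \tag{4.5}$$

When $m=N-1$ and $k\ge N$, the second bound uses (3.2) and $\|g_{k-N}\|^2\le\|g_{k+1-N}\|$.

By (3.3) and (2.6),

$$d_k^TE_kd_k=\sum_ic_i^2\,w_i^T\delta_i+2\sum_{i<j}c_ic_j\,w_i^T\delta_j,\qquad k-N\le i,j<k .$$

Here $c=W_{k-1}^{-1}d_k$ is bounded, so (4.5) gives the last estimate in (4.4).

Now fix $i$ with $k+1-N\le i<k$, and let $l_0=\max\{i+1,0\}$. Then $E_{l_0}w_i=\delta_i$. This follows from (3.3) if $i\ge0$, and from Step 0 if $2-N\le i<0$.

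For $l_0\le l<k$ we have $r_l=\delta_l-E_lw_l$. The symmetry of $E_l$ therefore gives

$$|r_l^Tw_i|\le\|\delta_l\|+\|E_lw_i\|.$$

By (3.4), $E_{l+1}w_i=E_lw_i+(r_l^Tw_i)u_l$, except that $z_k$ is added when $i=k+1-N$ and $l=k-1$. There are fewer than $N$ values of $l$, and $\|u_l\|\le\Gamma$. This proves (4.4).

All entries of the symmetric matrix $V_k^TE_kV_k$ are now $O(\eta_k)$. Hence

$$\|E_k\|=O(\eta_k). \tag{4.6}$$

*Part 2: the new gradient.* By (4.6), $B_k$ is nonsingular. Since $\omega(\|g_k\|)\le\mu_k$, assumption (A) gives $e_{k+1}=O(\theta e_k)$. Thus $x_{k+1}\in U$ and $\|g_{k+1}\|\le\frac12\|g_k\|$, so Lemma 1 applies at index $k$.

For $k\ge1$, the vectors $w_k$ and $d_k$ are the normalizations of $-B_k^{-1}g_k$ and $-B_{k-1}^{-1}g_k$. Using (4.6), and also (4.3) when $k=0$, we obtain

$$w_k=d_k+O(\vartheta_k),\qquad\text{and hence}\qquad \|W_k^{-1}\|\le2\Gamma. \tag{4.7}$$

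Put $h_k=g_{k+1}/\|s_k\|$. By (2.4) and (3.1), both $h_k$ and $r_k$ equal $-E_kw_k+O(\mu_k)$. We take inner products with the columns of $W_k$ and use (4.4), (4.6), (4.7) and $d_k^Tz_k=\eta_k$. This yields

$$W_k^Th_k=-\eta_k\big((1,0,\dots,0)^T+O(\vartheta_k)\big),\qquad r_k=h_k+O(\vartheta_k\eta_k). \tag{4.8}$$

In particular, $(1-O(\theta))\eta_k\le\|h_k\|=O(\eta_k)$. Together with (4.6) and $\|s_k\|\asymp\|g_k\|$, this proves (4.1). Moreover, $\eta_k\ge\omega(\|g_k\|)/\theta$ and $t=O(\omega(t))$, so $\|g_{k+1}\|\ge\|g_k\|^2$.

Let $\nu_k=\|B_k^{-1}h_k\|$. Then $h_k=-\nu_kB_kd_{k+1}$, and (4.6) and (4.8) give

$$\nu_k\ge\frac{\eta_k}{2\|A\|},\qquad r_k=-\nu_k\big(Ad_{k+1}+O(\vartheta_k)\big),\qquad w_i^TAd_{k+1}=O(\vartheta_k)\ \ (k+2-N\le i\le k). \tag{4.9}$$

*Part 3: independence of the directions.* Put

$$\Theta_k=\sum_{j=\max\{0,k+1-N\}}^k\vartheta_j\le N\theta .$$

The eigenvectors chosen in Step 0 are $A$-conjugate up to $O(\bar\mu)$. Combining this with (4.7) and (4.9) at indices up to $k$, we see that the off-diagonal entries of $W_k^TAW_k$ and $V_{k+1}^TAV_{k+1}$ are $O(\Theta_k)$.

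In particular, all components of $W_k^TAw_{k+1-N}$ and $W_k^TAd_{k+1}$ except the first are $O(\Theta_k)$. The matrix $W_k^TA$ has a bounded inverse. Hence the unit vectors $w_{k+1-N}$ and $d_{k+1}$ both lie within $O(\Theta_k)$ of the line spanned by $(W_k^TA)^{-1}(1,0,\dots,0)^T$. Therefore

$$d_{k+1}=\pm w_{k+1-N}+O(\Theta_k). \tag{4.10}$$

Every column $v$ of $V_{k+1}$ satisfies

$$|v^TAv|\ge\lambda-O(\theta). \tag{4.11}$$

This is clear if $A$ is definite. If $A$ is indefinite, apply (4.7) and (4.10) repeatedly. They show that, up to sign, $v$ lies within $O(\sum_{j\le k}\vartheta_j)=O(\theta)$ of a unit eigenvector $\bar v$ of $\bar B$. Such a vector satisfies $|\bar v^TA\bar v|\ge\lambda-2\bar\mu$, which proves (4.11).

It follows that $\|(V_{k+1}^TAV_{k+1})^{-1}\|\le2/\lambda$. Since $V^{-1}=(V^TAV)^{-1}V^TA$,

$$\|V_{k+1}^{-1}\|\le2\sqrt N\chi\le\Gamma. \tag{4.12}$$

*Part 4: the new parameter vector.* By (4.8), $\pi_k=O(\vartheta_k\eta_k)$. To estimate $\Delta_k$, write $w=w_{k+1-N}$. If $k=0$, then $w^Tz_0=0$. If $k\ge1$, then (2.8), (4.2) and (4.8) at index $k-1$ give

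$$w^Tz_k=\zeta_{k-1}\big(r_{k-1}^Tw-\pi_{k-1}\zeta_{k-1}\big)=O(\vartheta_{k-1}\eta_k).$$

Hence $d_{k+1}^TE_kd_{k+1}=O(\Theta_k\eta_k)$, by (4.4), (4.6) and (4.10).

We also have $\delta_i=O(\mu_k)$ for $k+1-N\le i\le k$. By (2.6) and (4.7), this gives $\kappa_{k+1}-d_{k+1}^TAd_{k+1}=O(\mu_k)$. Consequently,

$$\Delta_k=O(\Theta_k\eta_k).$$

By (4.9) and (4.11), $|\sigma_k|\ge(\lambda-O(\theta))\nu_k$, whereas $\pi_k\Delta_k=O(\theta^2\nu_k^2)$. Thus $D_k$ is real, has the sign of $\sigma_k$, and satisfies $|D_k|\ge\lambda\nu_k/2$. It follows that

$$\xi_k=O(\Theta_k),\qquad |\zeta_k|\le\frac{2\eta_{k+1}}{\lambda\nu_k}\le4\chi\,\frac{\eta_{k+1}}{\eta_k}. \tag{4.13}$$

By (4.12), the system (2.8) has a unique solution, and

$$\|u_k\|\le2\sqrt N\chi\,(4\chi+2)\le\Gamma .$$

Finally, (4.9) gives $\|r_k-\pi_ku_k\|\le2\|A\|\nu_k$. Hence $\|z_{k+1}\|\le4\chi\eta_{k+1}$. All bounds in (4.2) now hold at index $k+1$. □

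Put $\theta_0=\theta/(6N+2)$. In the following theorems, *locally* means that

$$0<\bar\eta\le\theta_0,\qquad \|\bar B-A\|\le\theta_0\bar\eta,$$

and that $\bar x\neq x^*$ lies in a sufficiently small neighborhood of $x^*$. This neighborhood may depend on $\bar\eta$ and on the forcing rule. For each such $\bar\eta$, the results thus cover all $(\bar x,\bar B)$ near $(x^*,A)$ with $\bar x\ne x^*$.

For $1<p\le\tau$ we use the rule

$$\eta_k=\Omega(\|g_k\|)\quad(k\ge N),\qquad 
\Omega(t)=\begin{cases}t^{p-1},&p<\tau,\\ t^{\tau-1}\log(1/t),&p=\tau.\end{cases} \tag{4.14}$$

**Theorem 1.** *Let $N\ge3$ and let (A) hold with $\omega(t)=t^\rho$, $0<\rho\le1$. This is the case under (1.4) with $A$ nonsingular. Use (4.14) with $\tau=\tau_N(\rho)$. Then, locally, Algorithm 1 is well defined, $x_k\to x^*$, and*

$$e_{k+1}\asymp\Omega(e_k)\,e_k,\qquad \|B_k-A\|=O(\Omega(e_k))\qquad(k\ge N). \tag{4.15}$$

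*The Q-order is exactly $p$. In particular, the choice $p=\tau$ gives Q-order $\tau_N(\rho)$.*

**Theorem 2.** *Let $N\ge3$ and let (B) hold. Then the conclusions of Theorem 1 hold with $\tau=\tau_{N-1}(1)$.*

*Proof of Theorems 1 and 2.* Take $m=N$ in Theorem 1. Take $m=N-1$ and $\rho=1$ in Theorem 2. In both cases $\tau=\tau_m(\rho)$.

Choose $\bar x$ so close to $x^*$ that $\omega(\|\bar g\|)\le\theta_0\bar\eta$ and that, on $(0,\|\bar g\|]$, the function $\Omega$ is increasing with $t^{p-1}\le\Omega(t)\le\bar\eta$. Then $\vartheta_j\le3\theta_0$ for $j<N$. By Proposition 1, the indices $0,\dots,N-1$ are successively admissible.

Let $k\ge N$ and suppose that all earlier indices are admissible. Then $x_k$ is defined, and the gradient norms and the forcing terms are nonincreasing up to index $k$. Put $L_j=\log(1/\|g_j\|)$.

The lower bound in (4.1) gives $\|g_{j+1}\|\ge C^{-1}\|g_j\|^p$ for $j<k$. Hence

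$$\mu_j=\|g_{j-m}\|^\rho=O\big(\|g_j\|^{\rho p^{-m}}\big)\qquad(N\le j\le k).$$

We have $\rho p^{-m}\ge p-1$, with equality only when $p=\tau$. In both cases of (4.14), therefore,

$$\mu_j/\eta_j+\eta_j=O(1/L_j)\qquad(N\le j\le k).$$

If $\bar x$ is close enough to $x^*$, the upper bound in (4.1) gives $L_{j+1}\ge\frac{1+p}2L_j$ for $N\le j<k$. Consequently,

$$\sum_{j=0}^k\vartheta_j\le(3N+1)\theta_0+O\Big(\frac1{\log(1/\|\bar g\|)}\Big),$$

with a constant independent of $k$. The first term equals $\theta/2$, and the second is at most $\theta/2$ for $\bar x$ close to $x^*$. Thus $k$ is admissible.

Proposition 1 now applies to every $k$. It gives $x_k\to x^*$, and (4.15) follows because $\|g_k\|\asymp e_k$. □

**Theorem 3.** *Let $N\ge3$ and let (A) hold with a definite matrix $A$ and an arbitrary modulus $\omega$. Use $\eta_k=\omega(\|g_{k-N}\|)^{1/2}$ for $k\ge N$. Then, locally, Algorithm 1 is well defined, $x_k\to x^*$ Q-superlinearly, and*

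$$\frac{e_{k+1}}{e_k}+\|B_k-A\|=O\big(\omega(e_{k-N})^{1/2}\big)\qquad(k\ge N).$$

*Proof.* Take $m=N$, and choose $\bar x\in U$ with $\omega(\|\bar g\|)\le\bar\eta^2$. Then $\vartheta_k\le3\theta_0$ for $k<N$, so these indices are admissible.

If $k\ge N$ and all earlier indices are admissible, then $\eta_k\le\eta_{k-1}$ and $\vartheta_k=\eta_k+\eta_{k-1}\le2\theta_0$. Thus every index is admissible. Proposition 1 gives $g_k\to0$ and the stated bound. □

Assumption (A) holds for some modulus whenever $f$ is $C^1$ near $x^*$ and has a nonsingular Hessian at the single point $x^*$. It suffices to take a concave majorant, tending to zero, of the relative remainder in (A). The rule in Theorem 3 does need such a modulus as input.

**Remark 2.** Let $A$ be positive definite. For small $\theta$, every $B_k$ is then positive definite. From (A), (4.6) and $e_{k+1}=O(\theta e_k)$ we obtain, with $q_k=s_k^TAs_k$,

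$$g_k^Ts_k=-(1+O(\theta))q_k,\qquad f_{k+1}-f_k=-(\tfrac12+O(\theta))q_k,\qquad g_{k+1}^Ts_k=O(\theta)q_k .$$

Given Wolfe constants $0<\alpha<\frac12$ and $\alpha<\beta<1$, we may choose $\theta$ so small that every unit step satisfies the strong Wolfe conditions. The line search of [1], which tries the unit step first, then leaves the iterates unchanged.

**Remark 3.** Part 3 of the proof of Proposition 1, together with (2.8) and (4.13), shows that

$$u_k=\frac{Aw_k}{w_k^TAw_k}+O\Big(\Theta_k+\frac{\eta_{k+1}}{\eta_k}\Big).$$

Under (4.14) with $p<\tau$, the error term is $O(\|s_k\|^{\rho'})$ for some $\rho'>0$. Rescaling $u_k$ does not affect (1.3). For positive definite $A$, the rescaled vectors therefore satisfy (1.5) along the run, with $M=A^{-1/2}$ and exponent $\rho'$. The higher order is thus obtained by a vanishing perturbation of the DFP direction $u_k=\hat y_k$.

## 5. Limits on the order of convergence

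We first check that the hypotheses of [1, Theorem 2] do not by themselves imply an order above one. We use the planar quadratic on which Powell [24] studied unit-step updates.

**Example 1.** Let $f(x)=\frac12\|x\|^2$ and $u_k=s_k$, so that (1.4) and (1.5) hold with $M=I$. Choose orthonormal vectors $w_{-1},n_{-1}$ and a small $a_0>0$. Let $B_0=I+a_0n_{-1}n_{-1}^T$, and let $x_0$ be a multiple of $w_{-1}+n_{-1}$ with $0<\|x_0\|\le a_0$.

The iteration (1.2)–(1.3) stays in the plane spanned by these vectors. Let $n_k$ be a unit normal to $w_k$ in this plane, and let $\phi_k\in[0,\pi/2]$ be the angle between the lines spanned by $w_k$ and $w_{k-1}$. By (2.2), $\hat y_k=(1+c_k)s_k$ with $c_k=O(\|s_k\|^2)$. With $c_{-1}=0$ we have

$$E_k=a_kn_{k-1}n_{k-1}^T+c_{k-1}w_{k-1}w_{k-1}^T,\qquad a_{k+1}=a_k\cos^2\phi_k+c_{k-1}\sin^2\phi_k,\qquad x_{k+1}=-E_ks_k .$$

Suppose that $\phi_j\in[\pi/6,\pi/3]$ and $\|x_j\|\le a_j$ for $j\le k$, and that $\frac15\le a_{j+1}/a_j\le\frac45$ for $j<k$. Then $c_{k-1}$ and $c_k$ are $O(a_k^2)$, so $w_{k+1}=\pm n_{k-1}+O(a_k)$ and

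$$\tfrac15\le a_{k+1}/a_k\le\tfrac45,\qquad \|x_{k+1}\|\asymp a_k\|x_k\|,\qquad \phi_{k+1}=\tfrac\pi2-\phi_k+O(a_k).$$

Since $\phi_0=\pi/4+O(a_0)$ and $\sum_ja_j\le5a_0$, the suppositions persist for all $k$. Hence $\log(1/\|x_k\|)=O(k^2)$, and the Q-order is one.

Next we bound the order of every *deterministic first-order method*. By this we mean a rule that starts at a fixed point $x_0$ and computes $x_k$ from the values of $f$ and $g$ at $x_0,\dots,x_{k-1}$. Memory and arithmetic are unrestricted. A method that stops is regarded as repeating its last point. The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [25]. For earlier optimality results on secant methods, see [26].

**Theorem 4.** *Let $N\ge3$, $0<\rho\le1$ and $0<\delta\le\frac12$. For every deterministic first-order method there is $f\in C^2(\mathbb R^N)$ with*

$$\|\nabla^2f(x)-I\|\le\delta,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|\le\delta\|x-x'\|^\rho\qquad\text{for all }x,x',$$

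*whose minimizer satisfies $\|x_0-x^*\|\le\delta$ and, for some constant $C$,*

$$\|x_k-x^*\|\ge\exp\big(-C\,\tau_{N-1}(\rho)^k\big)\qquad(k\ge0).$$

*In particular, neither the Q-order nor the R-order of this run exceeds $\tau_{N-1}(\rho)$.*

*Proof.* Fix a smooth function $\psi$ that is supported in the open unit ball and equals one near the origin. For a small $c\in(0,\frac14]$, put $t_k=c2^{-k}$ and

$$\ell_k=1\quad(k<0),\qquad \ell_k=\tfrac18\,t_k\,\ell_{k-1}\,\ell_{k-N}^{\rho}\quad(k\ge0).$$

Start with $F_{-1}(x)=\frac12\|x-x_0\|^2$, its minimizer $x^*_{-1}=x_0$, and a hyperplane $H_{-1}$ at distance $2$ from $x_0$.

At stage $k\ge0$, let $x_k$ be the $k$th point that the method generates for $F_{k-1}$. We construct a function $F_k=F_{k-1}+\varphi_k$, with minimizer $x_k^*$, and a hyperplane $H_k$ with the following properties.

- (i) $\varphi_k$ and $\nabla\varphi_k$ vanish at $x_0,\dots,x_{k-1}$.
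- (ii) The $C^{2,\rho}$ norm of $\varphi_k$ is at most $C_0t_k$, where $C_0$ depends only on $N$ and $\psi$.
- (iii) $H_k$ contains $x_j$ for $\max\{0,k+1-N\}\le j\le k$.
- (iv) $\|x_k^*-x_{k-1}^*\|\le16\ell_k$ and $\operatorname{dist}(x_k^*,H_k)\ge2\ell_k$.

We take $c$ so small that $2cC_0\le\delta$ and $3c\le\delta$. By (ii), all Hessians then lie between $\frac12I$ and $\frac32I$. Since $\ell_j\le\ell_{j-1}/32$ for $j\ge0$, property (iv) implies

$$\operatorname{dist}(x_l^*,H_j)\ge\ell_j\qquad(l\ge j) \tag{5.1}$$

for all stages already constructed.

To carry out stage $k$, write $z=x_{k-1}^*$ and $R=\ell_{k-N}\le1$. By (5.1), the points $x_j$ with $j\le k-N$ are at distance at least $R$ from $z$. There are at most $N-1$ other earlier points, and they lie in $H_{k-1}$. They are therefore contained in an affine subspace $P\subset H_{k-1}$ of dimension $N-2$.

Let $H_k$ be a hyperplane containing $P$ and $x_k$, and let $n$ be a unit normal to it. If $\operatorname{dist}(z,H_k)\ge2\ell_k$, take $\varphi_k=0$.

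Otherwise, let $\Pi(x)$ be $x$ minus its orthogonal projection onto $P$. The vectors $\Pi(z)$ and $n$ lie in the plane normal to $P$, and $\|\Pi(z)\|\ge\ell_{k-1}$ by (5.1). A suitable multiple $S$ of a reflection of this plane is symmetric and satisfies $\|S\|\le1$ and $S\Pi(z)=\ell_{k-1}n$. Define

$$q(x)=\begin{cases}\ell_{k-1}\,n^T(x-z),&\|\Pi(z)\|\ge R,\\[2pt] \frac12\Pi(x)^TS\,\Pi(x),&\|\Pi(z)\|<R,\end{cases}\qquad\quad
\varphi_k(x)=t_kR^\rho\,\psi\Big(\frac{x-z}R\Big)\,q(x).$$

In the first case the support of $\varphi_k$ misses $P$. In the second, $q$ and $\nabla q$ vanish on $P$. In both cases the support misses the points $x_j$ with $j\le k-N$. This proves (i).

Since $\ell_{k-1}\le R$, the derivatives of $\varphi_k$ of order $j\le3$ are $O(t_kR^{2+\rho-j})$. Considering $\|x-x'\|\le R$ and $\|x-x'\|>R$ separately, we obtain (ii).

Finally, $\nabla F_k(z)=\nabla\varphi_k(z)=8\ell_kn$. Hence $z-x_k^*=8\ell_kG^{-1}n$, where $G$ is an average of Hessians of $F_k$. Thus

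$$\|z-x_k^*\|\le16\ell_k,\qquad n^T(z-x_k^*)\ge4\ell_k .$$

Because $\operatorname{dist}(z,H_k)<2\ell_k$, property (iv) follows.

By (ii), $F_k$ converges in $C^2$ to a function $f$ with the stated Hessian bounds. By (i), the method generates the points $x_k$ when applied to $f$. The minimizer is $x^*=\lim x_k^*$, and $\|x^*-x_0\|\le17\ell_0\le\delta$. By (5.1) and (iii), $\|x_k-x^*\|\ge\ell_k$.

It remains to estimate $L_k=\log(1/\ell_k)$, which satisfies

$$L_k=L_{k-1}+\rho L_{k-N}+\log(8/t_k).$$

For $\tau=\tau_{N-1}(\rho)$ we have $\tau^{-1}+\rho\tau^{-N}=1$. The numbers $M_k=\max_{j\le k}\tau^{-j}L_j$ therefore obey

$$M_k\le M_{k-1}+\tau^{-k}\log(8/t_k).$$

The increments are summable, so $L_k=O(\tau^k)$. □

Since $\tau_N(\rho)<\tau_{N-1}(\rho)$, the defining equations give $\tau_{N-1}(\rho)^{N-1}<\tau_N(\rho)^N$. With $p=\tau$ in Theorem 1, Algorithm 1 reaches accuracy $t$ after

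$$(1+o(1))\,\frac{\log\log(1/t)}{\log\tau_N(\rho)}$$

evaluations. As $t\to0$, this is within a factor $N/(N-1)$ of the best worst-case count on the Hölder class. Theorem 4 makes no assertion about the smaller class (B).

**Table 1.** The orders for $\rho=1$.

| $N$ | $\tau_N(1)$, Theorem 1 | $\tau_{N-1}(1)$, Theorems 2 and 4 |
|---|---|---|
| 3 | 1.3803 | 1.4656 |
| 10 | 1.1843 | 1.1975 |
| 100 | 1.0343 | 1.0346 |

## 6. Conclusions

For $N\ge3$, a suitable parameter vector and initialization strengthen the Q-superlinear convergence in [1] to Q-order $\tau_N(\rho)$, with convergence of the matrices to the Hessian. The smoothness assumption and the number of evaluations per iteration are unchanged. Under (B), the modified secant equation allows the order $\tau_{N-1}(1)$. For a definite Hessian, any known modulus is enough for Q-superlinear convergence.

The results are local and assume exact arithmetic. Their constants depend on $N$ and on the conditioning of $A$, and we make no claim about numerical performance. On the Hölder class, the best attainable order lies between $\tau_N(\rho)$ and $\tau_{N-1}(\rho)$. We have not determined its exact value.
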